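# Duality without an Outer Search over Value Functions in Stationary Latent-State Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2025) bounds a scalar parameter of a dynamic structural model over stationary first-order Markov laws in a Kullback–Leibler ball. The dual in that paper retains an outer infimum over the value function, which is infinite-dimensional and in general nonconvex. We study when this infimum can be removed, in models with a fixed stationary distribution, a contracting Bellman equation, and integrable moment functions that are Lipschitz in the values. If the perturbed dynamics may have any memory and agents may have any stationary information, the bound equals a concave maximization at every radius. Under an atomless stationary distribution, a regular reference density and a Slater condition, Markov chains of order $r$ come within $O(1/r)$ of this value. For the original first-order bound, under the same conditions, moving the infimum inside the supremum costs at most $\log(d_P+2)$ in radius, where $d_P$ is the number of moment conditions. This constant is optimal. In bounded, smooth and nondegenerate models, the interchange is exact at small radii.

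## 1 Introduction

Counterfactuals in dynamic structural models depend on how latent states are assumed to evolve. The law of motion determines continuation values, and through them both the fit of the model and its predictions. Chen (2025) measures this dependence by minimizing a scalar parameter over all first-order Markov laws that preserve the stationary distribution, match a vector $P$ of $d_P$ moments, and lie within Kullback–Leibler (KL) divergence $\delta$ of a reference law. For a fixed structural parameter, the main result of that paper, its Theorem 1, gives the bound as

$$
\kappa_1(\delta,P)=\inf_{v}\ \sup_{\lambda,\eta,g}\ \big\{\mathcal C(v,g,\lambda,\eta)-\lambda^TP-\eta\delta\big\}. \tag{1}
$$

Here $v$ is the value function and $\mathcal C$ is the value of an entropic optimal transport (EOT) problem. The multipliers $\lambda$, $\eta$ and $g$ belong to the moments, the KL constraint and the Bellman equation.

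Two limitations remain. First, (1) calls for a global search over $v$. An incomplete search overstates the lower bound, so it makes a conclusion look more robust than it is. Second, the alternatives are first-order Markov. In a simple example, allowing longer memory multiplies the local sensitivity by at least $(1-\beta^2)^{-1/2}$, where $\beta$ is the discount factor. This factor is 4.5 at $\beta=0.975$.

We address both limitations for contracting Bellman equations with Lipschitz moment functions (Assumption 1). There are four results.

1. **A concave dual at every radius.** For the bound over all stationary dynamics and information structures, we obtain an exact concave dual with no outer infimum over $v$ (Theorem 1). Every choice of multipliers gives a valid lower bound, also for $\kappa_1$.
2. **Tightness for Markov chains.** With an atomless stationary law, a regular reference density and a Slater condition, chains of order $r$ reach this value up to $O(1/r)$. First-order chains have the same limit as the radius grows (Theorem 2).
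3. **The sharp duality gap for the original bound.** Let $\mathcal D_1$ be the dual in which the minimization over $v$ is moved inside the supremum over the $d_P+1$ scalars $(\lambda,\eta)$. Under the same conditions,
$$
\kappa_1(\delta',P)\le \mathcal D_1(\delta,P)\le\kappa_1(\delta,P)\qquad\text{for all }\delta'>\delta+\log(d_P+2).
$$
For every $d_P$, no smaller constant works (Theorem 3).
4. **No gap at small radii.** If the model is bounded, smooth and nondegenerate, with a regular reference law, then $\kappa_1=\mathcal D_1$ for small $\delta$. When the problem is feasible, the worst-case law is unique, and the required inner problems are solved globally by a geometrically convergent sequence of EOT problems (Proposition 1 and Theorem 4).

The first result rests on treating continuation values as part of the state, which makes the Bellman equation a linear constraint. The second and third rest on the fact that an atomless state can carry extra information in its fine structure, at an explicit cost in divergence.

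We treat the stationary two-marginal case, which is the leading case of Chen (2025). We do not treat that paper's general multi-marginal constraints. An outer search over the finite-dimensional structural parameter is still needed.

### 1.1 Related Literature

*Sensitivity analysis.* The closest work is Chen (2025), which builds on Christensen and Connault (2023). Its December 2026 revision weakens semicontinuity to measurability and keeps the outer infimum in (1). Chen, Hansen and Hansen (2020) bound expectations under a relative entropy rate constraint and conditional moment restrictions, using a nonlinear eigenvalue problem. Our dual has a related form. Their moment functions are given, whereas ours contain a value function that changes with the perturbation. Lam (2018) studies local sensitivity to serial dependence with a fixed marginal.

*Optimal transport and robust optimization.* Nutz and Wiesel (2024) and Carlier, Malamut and Sylvestre (2025) prove dual attainment for entropic transport with given conditional moment constraints. That setting corresponds to the inner problem in (1). Costa and Gunsilius (2026) apply EOT to partial identification problems that are linear in the latent law. Our contribution concerns the outer, nonconvex problem. It is related to policy evaluation over non-rectangular sets of kernels, which is NP-hard in general (Wiesemann, Kuhn and Rustem, 2013).

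*Methods.* Several ideas are borrowed. Continuation values as states come from Spear and Srivastava (1987) and Abreu, Pearce and Stacchetti (1990). Linear programs over their distributions appear in Phelan and Townsend (1991), and stationary occupation measures in Manne (1960). Bergemann, Brooks and Morris (2022) obtain linear counterfactual bounds by leaving information unrestricted. Our use of an atomless state is in the spirit of Dvoretzky, Wald and Wolfowitz (1951). Aubin and Ekeland (1976) bound duality gaps by the number of constraints. Section 4 adapts relative smoothness (Bauschke, Bolte and Teboulle, 2017; Lu, Freund and Nesterov, 2018) and the convexity principle for images of small balls of Polyak (2001).

**Outline:** Section 2 treats general stationary dynamics, and Section 3 treats Markov dynamics. Section 4 gives the algorithm and exact duality at small radii. Section 5 concludes. Appendix A contains the proofs.

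**Notation:** $\Xi$ is a Polish space with Borel probability $\nu$. The set $\Pi$ consists of the laws on $\Xi^2$ with both marginals $\nu$. The reference law is $F_0\in\Pi$, with kernel $F_0(d\xi'\mid\xi)$. We write $|\cdot|$ for a fixed norm on $\mathbb R^{d_v}$ and $\|\cdot\|$ for the Euclidean norm. Mutual information is $I(\cdot\,;\cdot)$, and $\operatorname{Ent}(\tau)=-\sum_i\tau_i\log\tau_i$. The squared Hellinger distance is $d_H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2\le\min\{2,D_{KL}(F\|G)\}$. An infimum over the empty set is $+\infty$.

## 2 Methodology for General Stationary Dynamics

This section defines the perturbation set, gives two examples, and states the concave dual. The structural parameter $\theta$ is fixed and suppressed.

### 2.1 Definition of Perturbation Set

An *environment* is a stationary Markov chain $Y=(Y_t)_{t\in\mathbb Z}$ on a standard Borel space, together with a Borel map such that $\xi_t=\xi(Y_t)$ has law $\nu$. The variable $Y_t$ is what the agent knows at date $t$. The divergence per period is

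$$
R(Y):=\mathbb E\,D_{KL}\big(\operatorname{Law}(\xi_1\mid Y_0)\,\big\|\,F_0(\cdot\mid\xi_0)\big).
$$

Every stationary process with marginal $\nu$ is an environment, with $Y_t=(\xi_s)_{s\le t}$. A *chain of order $r$* is an environment with $Y_t=(\xi_{t-r+1},\dots,\xi_t)$. We identify chains of order one with their two-period laws $F\in\Pi$. For these, $R(F)=D_{KL}(F\|F_0)$. As in Chen (2025), ergodicity is not required.

Values $v_t=v(Y_t)\in\mathbb R^{d_v}$ solve the Bellman equation

$$
v_t=\mathbb E\big[b(\xi_t,\xi_{t+1},v_{t+1})\mid Y_t\big]. \tag{2}
$$

Write $z=(\xi,v)$ and $Z_t=(\xi_t,v_t)$. The function $f=(s,m)$ of $(z,z')$ stacks the scalar of interest and the $d_P\ge0$ moment functions.

**Assumption 1.** The functions $b$ and $f$ are Borel. There are $\beta\in[0,1)$, $L<\infty$ and a $\nu$-integrable Borel function $a:\Xi\to[0,\infty)$ such that:

(i) $|b(\xi,\xi',v)-b(\xi,\xi',w)|\le\beta|v-w|$;

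(ii) $\|f(\xi,v,\xi',v')-f(\xi,w,\xi',w')\|\le L(|v-w|+|v'-w'|)$;

(iii) $|b(\xi,\xi',0)|+\|f(\xi,0,\xi',0)\|\le a(\xi)+a(\xi')$.

By stationarity, (2) is a contraction in $L^1$. It has a unique integrable solution, and $\mathbb E|v_0|\le2\mathbb E_\nu a/(1-\beta)$. Hence

$$
J(Y)=(J_s(Y),J_m(Y)):=\mathbb E f(Z_0,Z_1)
$$

is bounded uniformly over environments. The lower bound is

$$
\kappa_\infty(\delta,P):=\inf\{J_s(Y):\ J_m(Y)=P,\ R(Y)\le\delta\}. \tag{3}
$$

Let $\kappa_r$ be the same infimum over chains of order $r$. Then $\kappa_\infty\le\kappa_r\le\kappa_1$, and $\kappa_1$ is the bound of Chen (2025) with integrable value functions. Upper bounds follow by changing the sign of $s$.

### 2.2 Examples

**Example 1 (Dynamic discrete choice).** Let the observed state $x$ and the action $j$ take finitely many values. Take $v=(v_{j,x})$ with the maximum norm, and

$$
b_{j,x}(\xi,\xi',v')=u_j(x,\xi)+\beta\sum_{x'}\Pr(x'\mid x,j)\log\sum_{j'}e^{v'_{j',x'}},
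$$

with Euler's constant absorbed in $u$. Let $m$ collect logit choice probabilities and let $s$ be a log-sum surplus. Assumption 1 holds whenever each $u_j(x,\cdot)$ is $\nu$-integrable. Finite horizons and counterfactual value functions are handled by stacking them in $v$.

**Example 2 (Memory matters at leading order).** Let $\nu$ be uniform on $[-2,-1]\cup[1,2]$, let $F_0=\nu\otimes\nu$, and write $\sigma=\operatorname{sgn}\xi$. Take $b=\sigma+\beta v'$ with $0<\beta<1$, $s=\sigma v-1$, and $d_P=0$. The reference value is zero. Appendix A.2 shows that, as $\delta\downarrow0$,

$$
\kappa_1\ge-(1+o(1))\,\beta\sqrt{2\delta},\qquad
\kappa_\infty\le-(1+o(1))\,\frac{\beta\sqrt{2\delta}}{\sqrt{1-\beta^2}}.
$$

### 2.3 Framework and Duality

In this subsection we allow the additional constraint $v_t\in\mathcal W$ almost surely in (3), where $\mathcal W\subseteq\mathbb R^{d_v}$ is closed and nonempty. Elsewhere $\mathcal W=\mathbb R^{d_v}$. Put $\mathcal Z=\Xi\times\mathcal W$.

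Let $\mathcal A$ be the convex set of multipliers $\alpha=(\lambda,\eta,g,h)$ such that:

- $\lambda\in\mathbb R^{d_P}$ and $\eta>0$;
- $g:\mathcal Z\to\mathbb R^{d_v}$ is bounded and Borel;
- $h:\mathcal Z\to\mathbb R$ is Borel and continuous in $v$, and $|h|$ is at most a multiple of $1+a(\xi)+|v|$.

Define

$$
\begin{aligned}
c_\alpha(z,z')&:=s(z,z')+\lambda^Tm(z,z')+g(z)^T\big(v-b(\xi,\xi',v')\big),\\
\bar c_\alpha(z,\xi')&:=\inf_{v'\in\mathcal W}\big\{c_\alpha(z,z')-h(z')\big\},\\
\phi_\alpha(z)&:=-\eta\log\int e^{-\bar c_\alpha(z,\xi')/\eta}\,F_0(d\xi'\mid\xi),\\
Q(\alpha)&:=\mathbb E_\nu\Big[\inf_{v\in\mathcal W}\big\{\phi_\alpha(\xi,v)+h(\xi,v)\big\}\Big]-\lambda^TP-\eta\delta .
\end{aligned}
$$

Both infima are pointwise, over vectors in $\mathbb R^{d_v}$. All integrals use the reference law.

**Theorem 1.** Under Assumption 1, for every $\delta\ge0$ and $P\in\mathbb R^{d_P}$:

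(i) *(Concave Duality)* The function $Q:\mathcal A\to[-\infty,\infty)$ is concave, and
$$
\kappa_\infty(\delta,P)=\sup_{\alpha\in\mathcal A}Q(\alpha).
$$

(ii) *(Attainment)* If (3) is feasible, its infimum is attained by an environment with $Y_t=(\xi_t,v_t)$.

(iii) *(Worst-Case Dynamics)* Let $Y$ be feasible and $Q(\alpha)>-\infty$. Define $K_\alpha(d\xi'\mid z):=e^{(\phi_\alpha(z)-\bar c_\alpha(z,\xi'))/\eta}F_0(d\xi'\mid\xi)$. Then
$$
\eta\,\mathbb E\,D_{KL}\big(\operatorname{Law}(\xi_1\mid Y_0)\,\big\|\,K_\alpha(\cdot\mid Z_0)\big)\le J_s(Y)-Q(\alpha).
$$

The theorem needs no compactness, no continuity in $\xi$, no density for $F_0$ and no constraint qualification. With $\theta$ unknown, the bound is $\inf_\theta\sup_\alpha Q$. We do not claim that the supremum is attained.

**Remark 1.** Theorem 1 contains the value formula (1) for these models. Fix a candidate $v^\circ\in L^1(\nu)$. Replace $b$ by $b(\xi,\xi',v^\circ(\xi'))-v^\circ(\xi)$, evaluate $f$ at $v^\circ$, and take $\mathcal W=\{0\}$. By (ii), problem (3) becomes the first-order problem with value function $v^\circ$. The pair $(\phi_\alpha,h)$ plays the role of the EOT potentials, and (i) is the inner duality in (1).

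## 3 Methodology for Markov Dynamics

This section returns to agents who observe only the latent state. Section 3.1 compares Markov bounds with the concave dual. Section 3.2 finds the worst-case duality gap for the first-order bound.

**Assumption 2.** The law $\nu$ has no atoms, and $F_0\sim\nu\otimes\nu$. The function $\rho:=\log\frac{d(\nu\otimes\nu)}{dF_0}$ satisfies $|\rho(\xi,\xi')|\le a(\xi)+a(\xi')$.

**Assumption 3.** The vector $P$ is an interior point of $\{J_m(Y):R(Y)<\delta\}$. When $d_P=0$, this means $\delta>0$.

The growth condition on $\rho$ is of the kind used by Chen (2025). A stationary Gaussian AR(1) satisfies it with a quadratic $a$. Under Assumption 2,

$$
R(Y)=I(Y_0;\xi_1)+\mathbb E\rho(\xi_0,\xi_1). \tag{4}
$$

Assumption 3 is a Slater condition. It requires redundant moments to be dropped.

### 3.1 Chains of Finite Order

**Theorem 2.** Under Assumptions 1–3:

(i) *(Increasing Order)* There is a constant $C$, depending on the model and on $(\delta,P)$, such that for all large $r$,
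$$
0\le\kappa_r(\delta,P)-\sup_{\alpha\in\mathcal A}Q(\alpha)\le C/r.
$$

(ii) *(Increasing Radius)* $\displaystyle\lim_{\delta'\to\infty}\kappa_1(\delta',P)=\lim_{\delta'\to\infty}\kappa_\infty(\delta',P)$.

The approximating chains satisfy the marginal, moment and divergence constraints exactly. Thus, under these assumptions, the additional information allowed in (3) does not widen the bound beyond what long memory already permits.

### 3.2 First-Order Chains

For $F\in\Pi$, let $v_F$ solve (2). Keeping the Bellman equation inside the minimization gives

$$
\mathcal D_1(\delta,P):=\sup_{\lambda\in\mathbb R^{d_P},\,\eta>0}\ \inf_{F\in\Pi}\Big\{J_s(F)+\lambda^T(J_m(F)-P)+\eta\big(D_{KL}(F\|F_0)-\delta\big)\Big\}. \tag{5}
$$

**Theorem 3.**

(i) *(Duality Gap)* Under Assumptions 1–3, for every $\delta'>\delta+\log(d_P+2)$,
$$
\kappa_1(\delta',P)\le\mathcal D_1(\delta,P)\le\kappa_1(\delta,P).
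$$

(ii) *(Sharpness)* For every $d_P\ge0$ and $0<\varepsilon<\log(d_P+2)$, there are a model and a pair $(\delta,P)$ satisfying Assumptions 1–3 with
$$
\kappa_1\big(\delta+\log(d_P+2)-\varepsilon,\,P\big)>\mathcal D_1(\delta,P).
$$

The constant does not depend on $\beta$, $d_v$ or the state space. The dual averages at most $d_P+2$ chains. A single chain can imitate the average by splitting $\Xi$ into finely interleaved invariant sets, and the extra divergence is the entropy of the weights. Part (ii) shows that exact duality for $\kappa_1$ needs further restrictions.

## 4 Practical Implementation and Exact Duality

This section solves the inner problem in (5) when $\eta$ is large. It then shows that large $\eta$ suffices at small radii.

### 4.1 Proposed Algorithm

**Assumption 4.** The functions $b(\xi,\xi',0)$ and $f(\xi,0,\xi',0)$ are bounded. Both $b$ and $f$ are differentiable in the values, with derivatives that are Lipschitz in the values uniformly in $(\xi,\xi')$.

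Example 1 satisfies this assumption when utility is bounded. Fix $G\in\Pi$ and $\ell\in\mathbb R^{1+d_P}$, and evaluate all functions at $v=v_G(\xi)$ and $v'=v_G(\xi')$. Let $g$ solve the linear equation

$$
g(x)=\mathbb E_G\big[(\partial_{v'}b)^Tg(\xi)-\nabla_{v'}(\ell^Tf)\mid\xi'=x\big]-\mathbb E_G\big[\nabla_v(\ell^Tf)\mid\xi=x\big]. \tag{6}
$$

This is a $\beta$-contraction in $L^\infty(\nu)$ for the dual norm of $|\cdot|$. Its solution is bounded by $2L\|\ell\|/(1-\beta)$. Define the bounded cost

$$
c_{G,\ell}(\xi,\xi'):=\ell^Tf+g(\xi)^T(v-b),
$$

and the objective $\Phi_\ell(F):=\ell^TJ(F)+D_{KL}(F\|F_0)$. The inner problem in (5) amounts to minimizing $\Phi_\ell$ with $\ell=(1,\lambda)/\eta$.

**Algorithm 1.** Set $G_0=F_0$. Given $G_n$, solve (2) and (6). Let $G_{n+1}$ be the solution of the EOT problem
$$
\min_{F\in\Pi}\ \mathbb E_Fc_{G_n,\ell}+D_{KL}(F\|F_0).
$$

The alternation between a Bellman step and an EOT step is that of Chen (2025). The change is that (6) determines $g$.

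**Proposition 1.** Under Assumptions 1 and 4, there is a constant $\Lambda>0$, depending only on the norm and the bounds in these assumptions, with the following property. If $\|\ell\|\le1/(8\Lambda)$, then $\Phi_\ell$ has a unique minimizer $F_\ell$ on $\Pi$. Every minimizing sequence converges to it in $d_H$, and
$$
d_H^2(G_n,F_\ell)\le2^{1-n},\qquad 0\le\Phi_\ell(G_{n+1})-\Phi_\ell(F_\ell)\le2^{-n}.
$$

### 4.2 Exact Duality at Small Radii

**Assumption 5.** For no $\ell\ne0$ is $c_{F_0,\ell}$ almost surely of the form $\phi_1(\xi)+\phi_2(\xi')$.

This is a rank condition. It says that every nonzero combination of the target and the moments responds, to first order, to a change in serial dependence. In Example 2, $c_{F_0,\ell}=\ell\beta\sigma\sigma'$, so it holds.

**Theorem 4.** Under Assumptions 1, 2, 4 and 5, there is $\delta_0>0$ such that, for all $0\le\delta<\delta_0$ and all $P$:

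(i) *(Exact Duality)* $\kappa_1(\delta,P)=\mathcal D_1(\delta,P)$.

(ii) *(Worst-Case Distribution)* If this value is finite, the worst-case law exists and is unique. It equals $F_\ell$ for some $\|\ell\|<1/(8\Lambda)$.

(iii) *(Computation)* If this value is finite, the supremum in (5) may be restricted to $\eta\ge8\Lambda\|(1,\lambda)\|$.

At these radii, the original bound is a concave maximization over $d_P+1$ scalars, with an objective that Algorithm 1 evaluates. The threshold $\delta_0$ depends on the model, including $\theta$, and may be small when $\beta$ is near one.

## 5 Conclusion

For contracting Bellman equations with Lipschitz moments, the outer search over value functions is not needed once all stationary environments are allowed. Within the first-order class, and under our regularity and Slater conditions, moving it inside the supremum costs at most $\log(d_P+2)$ in radius. In bounded, smooth and nondegenerate models it costs nothing at small radii. The multipliers in Theorem 1 are functions of $(\xi,v)$, so that dual is most useful when $d_v$ is small. We do not know whether the rate $1/r$ is optimal.

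## A Proofs

Assumption 1 holds throughout. We use the chain rule, data processing, joint convexity and weak lower semicontinuity of KL divergence without comment.

### A.1 Supporting Lemmas

A function on $\Xi^2\times W$, with $W$ a closed Euclidean set, is *Carathéodory* if it is Borel in $(\xi,\xi')$ and continuous in the remaining argument. The first lemma is a form of the Scorza-Dragoni theorem.

**Lemma 1.** Let $\psi$ be Carathéodory, $C<\infty$ and $\varepsilon>0$. There is a compact $A\subseteq\Xi^2$ such that $F(A)\ge1-\varepsilon$ for every law $F$ with $D_{KL}(F\|F_0)\le C$, and such that $\psi$ agrees on $A\times W$ with a continuous function. If $\psi$ is bounded, this function can have the same bound.

*Proof.* Apply Lusin's theorem under $F_0$ to the Borel map $(\xi,\xi')\mapsto\psi(\xi,\xi',\cdot)$. It takes values in $C(W)$, which is Polish under locally uniform convergence. We obtain compact sets $A$, with $F_0(A^c)$ arbitrarily small, such that $\psi$ is continuous on $A\times W$. Data processing gives $F(A^c)\log(1/F_0(A^c))\le C+\log2$. Tietze's theorem gives the extension. ∎

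**Lemma 2.** Let $Y$ be an environment, and let $\pi$ be the law of $(Z_0,Z_1)$. The stationary Markov chain with two-period law $\pi$ is an environment whose value is its coordinate $v$. It has the same $J$ as $Y$ and no larger $R$.

*Proof.* Conditioning (2) on $Z_0$ gives $v=\mathbb E_\pi[b\mid z]$. This identifies the value, and hence $J$. The claim about $R$ is Jensen's inequality. ∎

The next lemma absorbs an auxiliary coordinate into the latent state.

**Lemma 3.** Let Assumption 2 hold. Let $\gamma$ be a law on a Polish space $E$, and let $\Delta$ be a compact metric space. Let $X^\tau_t=(\xi^\tau_t,U^\tau_t)$, $\tau\in\Delta$, be jointly stationary processes with one-period law $\nu\otimes\gamma$. Suppose that:

- each is Markov of order $r$ with respect to one common filtration;
- $\tau\mapsto X_0^\tau$ is continuous in probability;
- $I_\tau:=I(X^\tau_{1-r},\dots,X^\tau_0;X^\tau_1)$ is bounded in $\tau$.

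Regard $X^\tau$ as an environment whose state is its last $r$ values. For every $\varepsilon>0$, there are chains $Y^\tau$ of order $r$ such that $J(Y^\tau)$ is continuous in $\tau$ and

$$
\|J(Y^\tau)-J(X^\tau)\|\le\varepsilon,\qquad R(Y^\tau)\le I_\tau+\mathbb E\rho(\xi_0^\tau,\xi_1^\tau)+\varepsilon .
$$

*Proof.* Partition $\Xi$ into countably many Borel sets of diameter at most $1/n$. For a cell $B$ of positive mass, $(B\times E,\nu\otimes\gamma)$ and $(B,\nu)$ are atomless standard Borel spaces of equal mass. Such spaces are isomorphic (Kechris, 1995, Theorem 17.41). Combining the isomorphisms gives a measure-preserving map $T_n:\Xi\times E\to\Xi$. Outside null sets, it is invertible and moves $\xi$ by at most $1/n$. Let $T_\infty$ be the projection onto $\Xi$.

Put $\xi_t^{n,\tau}=T_n(X_t^\tau)$. For finite $n$ this is a chain of order $r$ with marginal $\nu$. By (4), its divergence is $I_\tau+\mathbb E\rho(\xi_0^{n,\tau},\xi_1^{n,\tau})$. For $n=\infty$ we use the environment $X^\tau$. In all cases the values solve (2) with conditioning on the common filtration.

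The map $(n,\tau)\mapsto\xi_0^{n,\tau}$ is continuous in probability on the compact space $(\mathbb N\cup\{\infty\})\times\Delta$. At finite $n$ this follows from Lusin's theorem, since all $X_0^\tau$ have the same law. At $n=\infty$ it follows from the bound $1/n$.

Take a convergent sequence of indices. Write $(\xi^k,v^k)$ for the processes along it and $(\xi,v)$ for the process at the limit. The laws of $(\xi_0^k,\xi_1^k)$ and $(\xi_0,\xi_1)$ have divergence at most $\sup_\tau I_\tau+2\mathbb E_\nu a$ from $F_0$. Lemma 1 therefore gives $b(\xi_0^k,\xi_1^k,v_1)\to b(\xi_0,\xi_1,v_1)$ in probability. The convergence also holds in $L^1$, because the variables $a(\xi_t^k)$ are identically distributed and integrable. The same argument applies to $f(\xi_0^k,v_0,\xi_1^k,v_1)$ and to $\rho$. By (2) and joint stationarity,

$$
(1-\beta)\,\mathbb E|v_0^k-v_0|\le\mathbb E\big|b(\xi_0^k,\xi_1^k,v_1)-b(\xi_0,\xi_1,v_1)\big|\to0.
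$$

So $J$ and $\mathbb E\rho$ are continuous in $(n,\tau)$. By compactness they converge uniformly in $\tau$ as $n\to\infty$. Take $n$ large. ∎

**Lemma 4.** Let Assumption 2 hold. Let $Y^1,\dots,Y^n$ be environments with finite $R$, and let $\tau$ range over probability vectors on $\{1,\dots,n\}$.

(i) There is $C$ such that, for every $r$, there are chains $Y^\tau$ of order $r$ with $J(Y^\tau)$ continuous in $\tau$ and
$$
\Big\|J(Y^\tau)-\sum_i\tau_iJ(Y^i)\Big\|\le\frac Cr,\qquad R(Y^\tau)\le\sum_i\tau_iR(Y^i)+\frac Cr.
$$

(ii) If the $Y^i$ have order one, then for every $\varepsilon>0$ there are chains $Y^\tau$ of order one with $J(Y^\tau)$ continuous in $\tau$ and
$$
\Big\|J(Y^\tau)-\sum_i\tau_iJ(Y^i)\Big\|\le\varepsilon,\qquad R(Y^\tau)\le\sum_i\tau_iR(Y^i)+\operatorname{Ent}(\tau)+\varepsilon.
$$

*Proof.* Split $[0,1]$ into consecutive intervals of lengths $\tau_i$. Let $\iota_\tau(u)$ be the index of the interval containing $u$.

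(i) By Lemma 2, assume that $Y^i$ is a chain on $\mathcal Z$ with two-period law $\pi_i$ and marginal $\mu_i$. Let $I_i=I(z;\xi')$ under $\pi_i$, which is finite by (4).

Let $M_t\in\{0,1\}$ indicate the dates of a stationary renewal process with gaps uniform on $\{1,\dots,r\}$. Then $p:=\mathbb EM_t=2/(r+1)$. The hazard $q_t=\Pr(M_{t+1}=1\mid M_s,\,s\le t)$ is determined by the time since the last renewal. It equals $1/k$ with probability $pk/r$, for $k=1,\dots,r$. Let $U_t,V_t,W_t$ be independent uniform variables, independent of $M$. The common filtration is generated by $(M,U,V,W)$.

For each $i$, construct $Z_t^i$ as follows. At a renewal date, draw it afresh from $\mu_i$. At other dates, draw it from $\pi_i(\cdot\mid Z_{t-1}^i)$. In both cases, first generate $\xi_t^i$ using $W_t$. Then generate $v_t^i$ from its conditional law, as a Borel function of $U_t$ and the conditioning variables. Let $i_t$ be $\iota_\tau$ applied to the value of $V$ at the most recent renewal date. Set

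$$
Z_t=(\xi_t,v_t):=Z_t^{i_t},\qquad X_t^\tau:=(\xi_t,U_t,V_t,M_t).
$$

Given the sequences $M$ and $V$, the variable $Z_t$ has law $\mu_{i_t}$, and $U_t$ is independent of $\xi_t$. Thus $X_t^\tau$ has law $\nu\otimes\mathrm{Leb}^2\otimes\operatorname{Ber}(p)$, and $(i_t,Z_t)$ is independent of $M$. The last $r$ values of $X^\tau$ include a renewal, so they determine $(q_t,i_t,Z_t)$. Hence $X^\tau$ is Markov of order $r$ for the common filtration. It is also continuous in probability in $\tau$.

Let $H$ be the binary entropy function. The chain rule gives

$$
I_\tau=H(p)-\mathbb EH(q_0)+(1-p)\sum_i\tau_iI_i .
$$

Since $kH(1/k)=k\log k-(k-1)\log(k-1)$, we have $\mathbb EH(q_0)=p\log r$. Also $H(p)\le p\log(1/p)+p\le p\log r+p$. Therefore $I_\tau\le p+\sum_i\tau_iI_i$.

The law of $(Z_0,Z_1)$ is $(1-p)\sum_i\tau_i\pi_i+p\,\mu_\tau\otimes\mu_\tau$, where $\mu_\tau=\sum_i\tau_i\mu_i$. So $\mathbb Ef(Z_0,Z_1)$ and $\mathbb E\rho$ differ from their $\tau$-averages by $O(p)$, uniformly in $\tau$. The residual of $v_t$ in (2) is

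$$
q_t\Big(v_t-\int b(\xi_t,\xi',v')\,\mu_\tau(dz')\Big),
$$

whose $L^1$ norm is $O(p)$ by independence. By contraction, the true value in the environment $X^\tau$ is within $O(p)$ of $v_t$ in $L^1$. Assumption 1(ii), identity (4) and Lemma 3 with $\varepsilon=1/r$ complete the proof.

(ii) Run the chains $\xi^i$ independently, and take independent uniform variables $V$ and $(V_t)$. Put $i=\iota_\tau(V)$ and

$$
X_t^\tau:=\Big(\xi_t^i,\ \sum_{j<i}\tau_j+\tau_iV_t\Big).
$$

This process has one-period law $\nu\otimes\mathrm{Leb}$ and is continuous in probability in $\tau$. Its second coordinate reveals $i$. It is therefore Markov of order one for the filtration generated by $V$, the $V_t$ and all the chains. Moreover,

$$
J(X^\tau)=\sum_i\tau_iJ(Y^i),\qquad I_\tau=\operatorname{Ent}(\tau)+\sum_i\tau_iI(\xi_0^i;\xi_1^i).
$$

Apply Lemma 3 and (4). ∎

**Lemma 5.** Under Assumption 2, if $R(Y)<\infty$, then $J(Y)$ is a limit of vectors $J(F)$ with $F\in\Pi$ and $R(F)<\infty$.

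*Proof.* Choose a finite-valued Borel function $A$ with $\mathbb E|A(v_0)-v_0|\le\varepsilon/2$. Put $X_t=(\xi_t,A(v_t))$ and $\bar v=\mathbb E[v_0\mid X_0]$. Then $\mathbb E|\bar v-v_0|\le\varepsilon$.

Let $\tilde X$ be the stationary Markov chain with the two-period law of $(X_0,X_1)$, and let $\tilde v$ be its value function. Then

$$
\tilde v(X_0)=\mathbb E[b(\xi_0,\xi_1,\tilde v(X_1))\mid X_0],\qquad \bar v=\mathbb E[b(\xi_0,\xi_1,v_1)\mid X_0].
$$

It follows that $\mathbb E|\tilde v(X_0)-v_0|\le\varepsilon/(1-\beta)$, and so $\|J(\tilde X)-J(Y)\|\le2L\varepsilon/(1-\beta)$. If $A$ takes $N$ values, then $I(X_0;X_1)\le I(Y_0;\xi_1)+\log N<\infty$.

For each $\xi$, split $[0,1]$ into intervals whose lengths are the conditional probabilities of the values of $A$ given $\xi$. At each date, replace the second coordinate of $\tilde X_t$ by a fresh uniform draw from the corresponding interval. The result is a first-order process with law $\nu\otimes\mathrm{Leb}$. It has the same $J$ and the same mutual information. Apply Lemma 3 with $\Delta$ a single point. ∎

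Call $d_P+1$ environments *correctors of size $\zeta>0$* if their vectors $J_m$ are the vertices of a simplex containing the closed ball of radius $\zeta$ around $P$.

**Lemma 6.** Fix correctors of size $\zeta$ and let $0<\varepsilon\le\zeta/2$. Let $\bar\tau$ be probability weights on finitely many further environments whose average $J_m$ is within $\varepsilon$ of $P$. Let $Y^\tau$ be indexed by probability weights on all these environments. Suppose $J_m(Y^\tau)$ is continuous in $\tau$ and within $\varepsilon$ of the $\tau$-average. Then $J_m(Y^\tau)=P$ for some $\tau=(1-t)\bar\tau+t\omega$, where $t=2\varepsilon/\zeta$ and $\omega$ is supported on the correctors.

*Proof.* For $y$ in the ball, let $\omega(y)$ be its barycentric coordinates. The corresponding moment vector is $P+t(y-P)+e(y)$, with $e$ continuous and $\|e\|\le2\varepsilon$. The map $y\mapsto P-e(y)/t$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there the moment vector is $P$. ∎

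### A.2 Proofs in Section 2

#### Proof of the claims in Example 2

Here $J=\sum_{j\ge1}\beta^j\mathbb E\sigma_0\sigma_j$. For a first-order chain with $R\le\delta$, Pinsker's inequality bounds the $L^2$ norms of $\mathbb E[\sigma_1\mid\xi_0]$ and $\mathbb E[\sigma_0\mid\xi_1]$ by $\sqrt{2\delta}$. Hence $|\mathbb E\sigma_0\sigma_1|\le\sqrt{2\delta}$. By the Markov property and Cauchy–Schwarz, $|\mathbb E\sigma_0\sigma_j|\le2\delta$ for $j\ge2$. This proves the first claim.

For the second, let $x_t=\beta(\sigma_t+x_{t-1})$ and $\mathbb E[\sigma_{t+1}\mid\text{past}]=-\varepsilon x_t$. Let the $|\xi_t|$ be independent uniform draws from $[1,2]$. For small $\varepsilon$, the pair $(\sigma_t,x_t)$ is a Feller chain on a compact set, so it has a stationary version. Stationarity gives $\mathbb E\sigma_t=-\varepsilon\frac{\beta}{1-\beta}\mathbb E\sigma_t$, so $\xi_t\sim\nu$. It also gives $\mathbb Ex_0^2=\beta^2(1+(1-2\varepsilon)\mathbb Ex_0^2)$, so $\mathbb Ex_0^2\to\beta^2/(1-\beta^2)$. Finally,

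$$
J=\mathbb E\sigma_1x_0=-\varepsilon\,\mathbb Ex_0^2,\qquad R=\tfrac12\varepsilon^2\,\mathbb Ex_0^2+O(\varepsilon^4).
$$

Choose $\varepsilon$ so that $R\le\delta$ and $R/\delta\to1$. ∎

#### Proof of Theorem 1

**Step 1: the function $Q$.** The function $\bar c_\alpha$ is Borel, because it is an infimum of functions continuous in $v'$. The infimum over $v$ in $Q$ is universally measurable. Fixing $v'$ and applying Jensen's inequality gives

$$
\phi_\alpha(z)\le C\Big(1+|v|+a(\xi)+\int a(\xi')F_0(d\xi'\mid\xi)\Big).
$$

So $Q$ is well defined with values in $[-\infty,\infty)$. Next, $\bar c_\alpha$ is concave in $(\lambda,g,h)$. The map $(u,\eta)\mapsto-\eta\log\int e^{-u/\eta}$ is increasing in $u$, and jointly concave by Hölder's inequality. Hence $Q$ is concave.

**Step 2: weak duality and part (iii).** Let $Y$ be feasible and $Q(\alpha)>-\infty$. Then $\phi_\alpha(Z_0)$ is integrable, and $K_\alpha(\cdot\mid Z_0)$ is almost surely a probability equivalent to $F_0(\cdot\mid\xi_0)$. Let $D$ be the expected divergence in (iii). Since $\bar c_\alpha(Z_0,\xi_1)\le c_\alpha(Z_0,Z_1)-h(Z_1)$,

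$$
\eta\delta\ge\eta R(Y)=\eta D+\mathbb E\big[\phi_\alpha(Z_0)-\bar c_\alpha(Z_0,\xi_1)\big]\ge\eta D+\mathbb E\big[\phi_\alpha(Z_0)+h(Z_1)\big]-\mathbb Ec_\alpha .
$$

Stationarity gives $\mathbb Eh(Z_1)=\mathbb Eh(Z_0)$. Equation (2) gives $\mathbb Ec_\alpha=J_s(Y)+\lambda^TP$. Therefore $J_s(Y)-Q(\alpha)\ge\eta D\ge0$.

**Step 3: a convex program.** For $k=0,1,2,\dots$, define

$$
N_k(v):=(|v|-k)^+,\qquad a_k:=\big(a-\tfrac{1-\beta}{2}k\big)^+,
$$
$$
w_k(z,z'):=\tfrac{1-\beta}{2}\big(N_k(v)+N_k(v')\big)+a_k(\xi)+a_k(\xi').
$$

Then $\mathbb E_\nu a_k\to0$ and $(w_0-2k)^+\le w_k$. For a law $\pi$ on $\mathcal Z^2$, let $R(\pi)$ be the divergence of its $(z,\xi')$-marginal from $\pi(dz)F_0(d\xi'\mid\xi)$. This is convex in $\pi$. Let $\mathcal M$ be the nonempty convex set of laws with $\xi\sim\nu$, $\mathbb E_\pi w_0<\infty$ and $R(\pi)<\infty$.

Call $\pi\in\mathcal M$ *feasible* if $z$ and $z'$ have the same law, $\mathbb E_\pi[v-b\mid z]=0$, $\mathbb E_\pi m=P$ and $R(\pi)\le\delta$. A feasible $\pi$ is the two-period law of a feasible environment with $Y_t=Z_t$. Together with Lemma 2, this shows that $\kappa_\infty$ is the infimum of $\mathbb E_\pi s$ over feasible $\pi$.

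Contraction supplies tail bounds. Let $e_k(v)$ be a bounded Borel selection of subgradients of $N_k$. By convexity and Assumption 1,

$$
e_k(v)^T(v-b)\ge N_k(v)-N_k(b)\ge N_k(v)-\beta N_k(v')-a_k(\xi)-a_k(\xi').
$$

With $h_k(z):=-\frac{1+\beta}{2}N_k(v)-2a_k(\xi)$, this becomes

$$
w_k\le e_k(v)^T(v-b)+h_k(z)-h_k(z')+4a_k(\xi). \tag{7}
$$

In particular, every feasible $\pi$ satisfies $\mathbb E_\pi w_k\le4\mathbb E_\nu a_k$.

Let $u$ range over a countable subset of $C_b(\mathcal Z)$ that separates finite signed measures. Enumerate as $\psi_1,\psi_2,\dots$ all the functions

$$
\pm(m_j-P_j),\qquad\pm u(z)(v-b)_j,\qquad\pm\big(u(z)-u(z')\big),\qquad w_k-4\mathbb E_\nu a_k,
$$

starting with $\psi_1=w_0-4\mathbb E_\nu a$. Each of them, like $s$, is Carathéodory and bounded in absolute value by a multiple of $1+w_0$. A law $\pi\in\mathcal M$ is feasible exactly when $R(\pi)\le\delta$ and $\mathbb E_\pi\psi_i\le0$ for all $i$.

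**Step 4: compactness and part (ii).** Let $\pi_n\in\mathcal M$ satisfy $R(\pi_n)\le\delta+1/n$ and $\mathbb E_{\pi_n}\psi_i\le1/n$ for $i\le n$. We show that a subsequence converges to a feasible $\pi$, with $\mathbb E_{\pi_n}s\to\mathbb E_\pi s$.

The $(\xi,\xi')$-marginals have divergence at most $\delta+1$ from $F_0$, so they are tight by Lemma 1. The constraint for $\psi_1$ makes the laws of $(v,v')$ tight. Pass to a weak limit $\pi$. Its $(\xi,\xi')$-marginal obeys the same divergence bound. By Lemma 1, integrals of bounded Carathéodory functions converge. Truncation then gives

$$
\mathbb E_\pi w_k\le\limsup_n\mathbb E_{\pi_n}w_k\le4\mathbb E_\nu a_k.
$$

If $|\psi|\le C(1+w_0)$, truncating $\psi$ at $\pm C(1+2k)$ changes it by at most $Cw_k$. Letting $k\to\infty$ shows that the integrals of $s$ and of each $\psi_i$ converge.

For $u\in C_b(\mathcal Z\times\Xi)$, the function $z\mapsto\int u(z,\xi')F_0(d\xi'\mid\xi)$ is bounded and Carathéodory. So $\pi_n(dz)F_0(d\xi'\mid\xi)$ converges weakly to $\pi(dz)F_0(d\xi'\mid\xi)$, and $R(\pi)\le\delta$. Thus $\pi$ is feasible. Applied to a minimizing sequence, this proves (ii).

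**Step 5: separation.** Fix a real $t<\kappa_\infty$. By Step 4, there is an $n$ for which no $\pi\in\mathcal M$ makes all of

$$
\mathbb E_\pi s-t,\qquad R(\pi)-\delta,\qquad\mathbb E_\pi\psi_1,\ \dots,\ \mathbb E_\pi\psi_n
$$

smaller than $1/n$. These are finite convex functions on $\mathcal M$. By separation in $\mathbb R^{n+2}$, some convex combination of them is at least $1/n$ throughout $\mathcal M$.

For large $C$, the function $(\mathbb E_\pi s-t)+(R(\pi)-\delta)+C\,\mathbb E_\pi\psi_1$ is bounded below. Adding a small multiple of it keeps the combination nonnegative and makes its first two weights positive. Divide by the first weight. We obtain $\eta>0$ and $\Psi=s+\sum_{i\le n}\gamma_i\psi_i$, with $\gamma_i\ge0$, such that

$$
\mathbb E_\pi\Psi+\eta R(\pi)\ge t+\eta\delta\qquad\text{for all }\pi\in\mathcal M. \tag{8}
$$

**Step 6: pointwise minimization.** Let $(x_i)$ be a dense sequence in $\mathcal W$. Put

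$$
\Psi_j(z,\xi'):=\max\Big\{-j,\ \min_{i\le j}\Psi(z,\xi',x_i)\Big\},\qquad
S_j(z):=-\eta\log\int e^{-\Psi_j/\eta}F_0(d\xi'\mid\xi),
$$

and $\chi_j(\xi):=\min_{i\le j}S_j(\xi,x_i)$. Each $S_j$ is continuous in $v$ by dominated convergence, and $S_j$ decreases in $j$. Hence

$$
\chi_j(\xi)\ \downarrow\ \chi(\xi):=\inf_{v\in\mathcal W}\Big\{-\eta\log\int e^{-\inf_{v'}\Psi/\eta}F_0(d\xi'\mid\xi)\Big\}.
$$

Also $-j\le\chi_j\le\chi_1$, and $\chi_1$ is integrable by Jensen's inequality.

Fix $j$ and $l$, and draw $\xi\sim\nu$. If $\chi_1(\xi)\le l$, let $v$ attain the minimum in $\chi_j$. Then draw $\xi'$ with density $e^{(\chi_j-\Psi_j)/\eta}$ relative to $F_0(\cdot\mid\xi)$, and let $v'$ attain the minimum in $\Psi_j$. If $\chi_1(\xi)>l$, take $v=v'=x_1$ and draw $\xi'$ from $F_0(\cdot\mid\xi)$.

The density is bounded and the values are finitely many, so the resulting law lies in $\mathcal M$. On $\{\chi_1\le l\}$, its conditional contribution to the left side of (8) is at most $\chi_j(\xi)$. The contribution of the complement vanishes as $l\to\infty$. Letting $l\to\infty$ and then $j\to\infty$ gives $\mathbb E_\nu\chi\ge t+\eta\delta$.

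Finally, bound each $w_k$ in $\Psi$ by (7) and collect terms. This produces $\alpha=(\lambda,\eta,g,h)\in\mathcal A$ and an integrable function $u_0$ with $\mathbb E_\nu u_0=0$ such that

$$
\Psi\le c_\alpha(z,z')+h(z)-h(z')-\lambda^TP+u_0(\xi).
$$

Therefore $\chi\le\inf_v(\phi_\alpha+h)-\lambda^TP+u_0$, and so $Q(\alpha)\ge t$. Since $t<\kappa_\infty$ was arbitrary, (i) follows. ∎

### A.3 Proofs in Section 3

#### Proof of Theorem 2

(i) Assumption 3 makes (3) feasible. For some $\zeta>0$, it also provides correctors of size $\zeta$ with $R\le\delta-\zeta$. Let $Y^*$ attain $\kappa_\infty(\delta,P)$. Apply Lemma 4(i) to $Y^*$ and the correctors. For large $r$, apply Lemma 6 with $\varepsilon=C/r$ and with $\bar\tau$ concentrated on $Y^*$. The resulting chain of order $r$ satisfies

$$
J_m=P,\qquad R\le\delta-t\zeta+\varepsilon\le\delta,\qquad J_s\le J_s(Y^*)+O(1/r).
$$

Theorem 1(i) and $\kappa_r\ge\kappa_\infty$ complete the proof.

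(ii) By Lemma 5, after reducing $\zeta$, there are first-order correctors with finite $R$. Fix them. Let $Y$ satisfy $J_m(Y)=P$ and $R(Y)<\infty$. Lemma 5 gives a first-order chain with finite $R$ whose $J$ is within $\varepsilon$ of $J(Y)$. Lemmas 4(ii) and 6 then give a first-order chain with finite $R$, $J_m=P$ and $J_s\le J_s(Y)+O(\varepsilon)$. Hence $\inf_{\delta'}\kappa_1(\delta',P)\le\inf_{\delta'}\kappa_\infty(\delta',P)$. The reverse inequality is immediate. ∎

#### Proof of Theorem 3

Let $\mathcal S\subseteq\mathbb R^{d_P+2}$ be the closed convex hull of $\{(J(F),u):F\in\Pi,\ R(F)\le u<\infty\}$.

**Lemma 7.** If $D:=\mathcal D_1(\delta,P)<\infty$, then $(y_0,P,\delta)\in\mathcal S$ for some $y_0\le D$.

*Proof.* Since $J$ is bounded, $D>-\infty$ and the convex set $\mathcal S+\mathbb R_+(1,0,0)$ is closed. Suppose it does not contain $(D,P,\delta)$. Strict separation gives $\ell_0,\eta\ge0$ and $\lambda$ with

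$$
\inf_{F:\,R(F)<\infty}\big\{\ell_0(J_s(F)-D)+\lambda^T(J_m(F)-P)+\eta(R(F)-\delta)\big\}>0.
$$

Because $J_s$ and $R$ are bounded below, we may increase $\ell_0$ and $\eta$ slightly so that both are positive. Dividing by $\ell_0$ gives a value in (5) above $D$, a contradiction. ∎

*Proof of part (i).* The right inequality is weak duality. For the left one, assume $D<\infty$. By Lemma 7, for every $\varepsilon>0$ there is a finite mixture of first-order chains with

$$
\sum_i\bar\tau_iJ_s(F_i)\le D+\varepsilon,\qquad\Big\|\sum_i\bar\tau_iJ_m(F_i)-P\Big\|\le\varepsilon,\qquad\sum_i\bar\tau_iR(F_i)\le\delta+\varepsilon .
$$

Minimize the first sum over nonnegative weights, holding fixed the total mass, the average moments and the average divergence. This linear program has $d_P+2$ equality constraints. An optimal vertex therefore has at most $d_P+2$ positive weights. Replace $\bar\tau$ by it.

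Use the fixed first-order correctors from the proof of Theorem 2(ii). Lemmas 4(ii) and 6 give a first-order chain with $J_m=P$, whose weights satisfy

$$
\operatorname{Ent}(\tau)\le\log(d_P+2)+H(t),\qquad t=2\varepsilon/\zeta .
$$

As $\varepsilon\downarrow0$, this chain has $J_s\le D+o(1)$ and $R\le\delta+\log(d_P+2)+o(1)$. It is eventually feasible at radius $\delta'$. ∎

*Proof of part (ii).* Put $n=d_P+2$. Let $\nu$ be uniform on $[-2,-1]\cup[1,2]$, let $b=\operatorname{sgn}(\xi\xi')$, and let

$$
\frac{dF_0}{d(\nu\otimes\nu)}=\frac{e^{-Kb}}{\cosh K},
$$

with $K>0$ chosen below. Then $v_F=\mathbb E_F[b\mid\xi]\in[-1,1]$, and by (4),

$$
R(F)=I_F(\xi;\xi')+K\,\mathbb E_\nu v_F+\log\cosh K. \tag{9}
$$

Choose $0<x_1<\dots<x_n<1$ with $x_n^2\le\varepsilon/2$. For $j=1,\dots,n$, let $F_j$ have density $1+x_jb$ with respect to $\nu\otimes\nu$. Then $v_{F_j}\equiv x_j$. Its mutual information is at most $x_j^2\le\varepsilon/2$ and increases in $j$.

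Take Lipschitz functions $p_j:\mathbb R\to[0,1]$ with $p_j(x_i)=\mathbf 1\{i=j\}$. For $j\le n-2$, set $m_j=p_j(v)$ and $P_j=1/n$. For an integer $B\ge1$, set

$$
s=-p_n(v)+B\Big(\min_j|v-x_j|+|v-v'|\Big),\qquad\delta=\frac1n\sum_{j=1}^nR(F_j).
$$

Assumptions 1 and 2 hold. To check Assumption 3, note that a mixture of the $F_j$ with a permanent label known to the agent is an environment. Start from equal weights and move a little weight from $F_n$ to $F_{n-1}$. This gives $R<\delta$. The first $n-2$ weights, which are the moments, can then vary freely near $1/n$.

Averaging the expression in (5) over $F_1,\dots,F_n$ shows that $\mathcal D_1(\delta,P)\le-1/n$ for every $B$.

Suppose that $\kappa_1(\delta+\log n-\varepsilon,P)\le-1/n$ for every $B$. Choose feasible laws $F^B$ with $J_s\le-1/n+1/B$. As $B\to\infty$, the expectation of the term multiplying $B$ tends to zero, and $\liminf\mathbb Ep_n(v)\ge1/n$. Let $j(\xi)$ index the point $x_j$ nearest to $v_{F^B}(\xi)$. Then $F^B(j(\xi)\ne j(\xi'))\to0$. Along a subsequence, the law of $j(\xi)$ converges to

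$$
\tau(u)=\big(\tfrac1n,\dots,\tfrac1n,\tfrac1n-u,\tfrac1n+u\big)\qquad\text{for some }u\in[0,1/n].
$$

Data processing gives $\liminf I_{F^B}(\xi;\xi')\ge\operatorname{Ent}(\tau(u))$ along this subsequence. By (9), the divergence constraint implies

$$
\operatorname{Ent}(\tau(u))+Ku\,(x_n-x_{n-1})\le\log n-\varepsilon/2. \tag{10}
$$

There is $u_0>0$, depending only on $n$ and $\varepsilon$, such that $\operatorname{Ent}(\tau(u))>\log n-\varepsilon/2$ for $u\le u_0$. Choose $K$ with $Ku_0(x_n-x_{n-1})>\log n$. Then (10) fails for every $u$. Hence, for some $B$,

$$
\kappa_1(\delta+\log n-\varepsilon,P)>-1/n\ge\mathcal D_1(\delta,P).\qquad∎
$$

### A.4 Proofs in Section 4

**Lemma 8.** Under Assumption 4, there is $\Lambda>0$ such that, for all $F,G\in\Pi$ and all $\ell$,

$$
\|J(F)-J(G)\|\le\Lambda\,d_H(F,G),\qquad\big|\ell^TJ(F)-\mathbb E_Fc_{G,\ell}\big|\le\Lambda\|\ell\|\,d_H^2(F,G).
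$$

*Proof.* The Cauchy–Schwarz inequality gives

$$
\Big|\int\psi\,d(F-G)\Big|\le d_H(F,G)\Big(2\int|\psi|^2\,d(F+G)\Big)^{1/2}. \tag{11}
$$

Let $B=\sup|b(\xi,\xi',0)|/(1-\beta)$. All value functions are bounded by $B$, and so is $b$ evaluated at them. Put $D=v_F-v_G$. Applying (11) to the conditional laws gives

$$
|D(\xi)|\le\beta\,\mathbb E_F\big[|D(\xi')|\mid\xi\big]+2B\,d_H\big(F(\cdot\mid\xi),G(\cdot\mid\xi)\big).
$$

Since both marginals of $F$ are $\nu$, its kernel has norm at most one on $L^2(\nu)$. Since $F$ and $G$ share their first marginal, the squared conditional Hellinger distances average to $d_H^2(F,G)$. Therefore

$$
\|D\|_{L^2(\nu)}\le\frac{2B}{1-\beta}\,d_H(F,G). \tag{12}
$$

The first claim follows from (11), (12) and Assumption 1(ii).

For the second, hold fixed the solution $g$ of (6). The expression $\ell^Tf+g(\xi)^T(v-b)$ evaluated at $v_F$ has $F$-expectation $\ell^TJ(F)$, by (2). Evaluated at $v_G$, it is $c_{G,\ell}$. Expand the difference around $v_G$. The linear term is

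$$
\psi=\big(\nabla_v(\ell^Tf)+g(\xi)\big)^TD(\xi)+\big(\nabla_{v'}(\ell^Tf)-(\partial_{v'}b)^Tg(\xi)\big)^TD(\xi').
$$

The remainder is at most $C\|\ell\|(|D(\xi)|^2+|D(\xi')|^2)$ in absolute value. Equation (6) gives $\mathbb E_G\psi=0$. Since $|\psi|\le C\|\ell\|(|D(\xi)|+|D(\xi')|)$, inequality (11) yields

$$
|\mathbb E_F\psi|\le C'\|\ell\|\,d_H(F,G)\,\|D\|_{L^2(\nu)}.
$$

Now apply (12) to both terms. ∎

#### Proof of Proposition 1

We use Csiszár (1975, Theorems 2.1 and 2.2). On a convex set of laws that is closed in total variation and contains a law of finite divergence from $G$, the function $D_{KL}(\cdot\|G)$ has a unique minimizer $G^+$. Moreover, $D_{KL}(F\|G)\ge D_{KL}(F\|G^+)+D_{KL}(G^+\|G)$ on that set.

Apply this to $\Pi$ and $dG\propto e^{-c_n}dF_0$, where $c_n=c_{G_n,\ell}$. Then $G_{n+1}$ is well defined, and for every $F\in\Pi$,

$$
\mathbb E_{G_{n+1}}c_n+R(G_{n+1})\le\mathbb E_Fc_n+R(F)-d_H^2(F,G_{n+1}).
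$$

Apply Lemma 8 on both sides, with $\Lambda\|\ell\|\le1/8$. Using $d_H^2(G_{n+1},G_n)\le2d_H^2(F,G_n)+2d_H^2(F,G_{n+1})$, we obtain

$$
\Phi_\ell(G_{n+1})\le\Phi_\ell(F)+\tfrac38d_H^2(F,G_n)-\tfrac34d_H^2(F,G_{n+1}). \tag{13}
$$

If $\Phi_\ell(F)\le\inf\Phi_\ell+e$, then (13) gives $d_H^2(F,G_{n+1})\le\frac12d_H^2(F,G_n)+\frac43e$. Hence

$$
d_H^2(F,G_n)\le2^{1-n}+\tfrac83e.
$$

So $(G_n)$ is Cauchy in $d_H$, and every minimizing sequence converges to its limit $F_\ell\in\Pi$. Since $J$ is continuous and $R$ is lower semicontinuous, $F_\ell$ is the unique minimizer. Taking $F=F_\ell$ in the last display and in (13) gives the two rates. ∎

#### Proof of Theorem 4

Subtracting a constant from $f$, assume $J(F_0)=0$. Let $\Gamma(\ell)=\inf_{F\in\Pi}\Phi_\ell(F)$. This function is finite and concave, with $\Gamma(0)=0$.

For $\|\ell\|<1/(8\Lambda)$, the vector $J(F_\ell)$ is a supergradient of $\Gamma$. It is continuous in $\ell$, because $F_{\ell_k}$ is a minimizing sequence for $\Phi_\ell$ whenever $\ell_k\to\ell$. So $\Gamma$ is differentiable on this ball, with $\nabla\Gamma(\ell)=J(F_\ell)$.

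**Step 1: $\Gamma(\ell)<0$ for $\ell\ne0$.** Put $c=c_{F_0,\ell}$, so that $\mathbb E_{F_0}c=0$. Under Assumption 2 and for bounded $c$, the minimizer of $\mathbb E_Fc+R(F)$ over $\Pi$ has density $e^{\phi_1(\xi)+\phi_2(\xi')-c}$ relative to $F_0$ (Nutz, 2021, Theorem 2.1; Chen, 2025, Theorem 1(ii)). By Assumption 5 this minimizer is not $F_0$. So some $F\in\Pi$ has $R(F)<\infty$ and $\mathbb E_Fc<0$.

Let $F^t=(1-t)F_0+tF$, $p=dF/dF_0$ and $k(x)=x\log x-x+1$. By convexity, $0\le k(1+t(p-1))/t\le k(p)$, and the ratio tends to zero as $t\downarrow0$. Thus $R(F^t)=o(t)$. Lemma 8 gives $\Phi_\ell(F^t)\le t\,\mathbb E_Fc+o(t)$, which is negative for small $t$.

**Step 2: the attainable set.** Define

$$
\gamma_0:=-\max_{\|\ell\|=1/(8\Lambda)}\Gamma(\ell)>0,\qquad\delta_0:=64\gamma_0^2,\qquad\Gamma^*(y):=\sup_\ell\{\Gamma(\ell)-\ell^Ty\}.
$$

The function $\Gamma^*$ is convex and lower semicontinuous, and $\Gamma^*(J(F))\le R(F)$. Hence $\mathcal S$ lies in its epigraph.

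Let $O=\{y:\|y\|<8\Lambda\gamma_0\}$. For $y\in O$, the concave function $\Gamma(\ell)-\ell^Ty$ vanishes at the origin and is negative on the sphere of radius $1/(8\Lambda)$. It therefore has a global maximizer $\ell$ inside the ball. The first-order condition gives

$$
J(F_\ell)=y,\qquad R(F_\ell)=\Gamma^*(y). \tag{14}
$$

In particular, $\Gamma^*$ is finite and continuous on $O$. Lemma 8 gives $\Gamma(\ell)\ge-\Lambda^2\|\ell\|^2/4$, and so $\Gamma^*(y)\ge\|y\|^2/\Lambda^2$. Thus $\{\Gamma^*\le\delta\}\subseteq O$ for $\delta<\delta_0$.

**Step 3: conclusion.** Let $\delta<\delta_0$. If $\mathcal D_1=+\infty$, then (i) is weak duality. Otherwise, Lemma 7 gives $y=(y_0,P)$ with $y_0\le\mathcal D_1$ and $\Gamma^*(y)\le\delta$. By (14), some $F_\ell$ is feasible with objective $y_0$. So $\kappa_1=y_0=\mathcal D_1$, and $F_\ell$ is a worst-case law.

We must have $\Gamma^*(y)=\delta$. Otherwise, continuity and (14) would give a feasible law with a smaller objective. Any worst-case law $F$ has $J(F)=y$ and $R(F)\le\delta=R(F_\ell)$. It therefore minimizes $\Phi_\ell$ and equals $F_\ell$. This proves (ii).

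For (iii), take $t<y_0$ so close to $y_0$ that $y^t=(t,P)\in O$. By (14) and the optimality of $y_0$, we have $\Gamma^*(y^t)>\delta$. So some $\ell=(\ell_0,\ell_m)$ with $\|\ell\|<1/(8\Lambda)$ satisfies

$$
\Gamma(\ell)-\ell^Ty^t>\delta\ge\Gamma(\ell)-\ell^Ty .
$$

This forces $\ell_0>0$. Put $\eta=1/\ell_0$ and $\lambda=\ell_m/\ell_0$. Then $\eta\ge8\Lambda\|(1,\lambda)\|$, and the inner infimum in (5) equals

$$
\frac{\Gamma(\ell)-\ell_m^TP-\delta}{\ell_0}>t.
$$

Let $t\uparrow y_0$. ∎
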